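# Regret Bounds for Cost-Aware Cascading Bandits with a Partially Known Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware cascading bandits, a learner must find out which of $L$ options to test and in what order. We ask how much prior knowledge of the order is worth. Such knowledge, or a constraint on the order, is described by an arbitrary prefix-closed family of lists. We define the *width* $w$ of the family as the size of the largest set of options in which every member can come before all the others. For every family, we show that the minimax regret is at least $\Omega(\min\{T,\sqrt{wT}\})$ and at most $\tilde O(\sqrt{wT}+L)$. It is therefore $\tilde\Theta(\sqrt{wT})$ once $T\ge L^2/w$. The lower bound embeds a $w$-armed bandit using sure-success options, so at these horizons a cascade is essentially no harder than the largest bandit it contains. The upper bound rests on a new experimental design, which we obtain from Gilmer's entropy argument for the union-closed sets conjecture. When the prior knowledge is a partial order, $w$ is its usual width, and a polynomial-time variant of CC-UCB attains the same rate.

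## 1 Introduction

Cost-aware cascading bandits (CCB) model a repeated search in which options are tested one at a time, at a cost, until one succeeds [Zhou et al., 2018]. In cellular handover, for example, the options are candidate base stations. Option $i\in[L]$ has an unknown success probability $\theta_i$ and an unknown mean cost $c_i$. The best list sorts the options by the efficiency $\theta_i/c_i$ and omits those of efficiency below one.

Tamakoshi and Ito [2026] split the regret into a loss from testing inefficient options and a loss from misordering. They prove an upper bound of $\tilde O(L\sqrt T)$. They also prove a lower bound of $\Omega(\sqrt{LT})$ by making every option a sure-success option ($\theta_i=1$), which turns CCB into a multi-armed bandit (MAB).

Every option is efficient in that construction. Knowing which options are efficient therefore does not help, and the difficulty lies in the order. Yet the order is rarely completely unknown. An operator may know how the cells within each frequency band compare, or may hold a ranking that is accurate up to a few positions. A treatment protocol may forbid some orders altogether. This raises two questions. *How does the regret depend on what is known about the order? Can the cascade make the problem harder than every bandit that sure-success options can embed?*

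In this work, we answer both questions for an arbitrary family of admissible lists. Call a set of options *free* if each member is the first of the set to appear in some admissible list, and let the width $w$ be the largest size of a free set. A free set embeds a $w$-armed bandit (Theorem 3). Our main result is that no instance is harder, up to logarithmic factors and an additive $\tilde O(L)$ (Theorem 1). Table 1 lists the bounds.

**Table 1: Problem-independent regret bounds for $T\ge L$.**

| Paper | Result | Admissible lists | Bound |
|---|---|---|---|
| Tamakoshi and Ito [2026] | CC-UCBv2 | all | $\tilde O(L\sqrt T)$ |
| Tamakoshi and Ito [2026] | Lower bound | all | $\Omega(\sqrt{LT})$ |
| Liu et al. [2025] | Pandora's box, known costs | all | $\tilde O(\sqrt{LT})$ |
| This work | CC-DE (Th. 1) | any family of width $w$ | $\tilde O(\sqrt{wT}+L)$ |
| This work | Block-CC-UCB (Th. 2) | interleavings of $w$ chains | $\tilde O(\sqrt{wT}+L)$ |
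| This work | Lower bound (Th. 3) | any family of width $w$ | $\Omega(\sqrt{wT})$ |

The number of candidate orders does not predict the rate. Two sorted lists can be merged in exponentially many ways, but the rate is $\sqrt T$. Ranking the points of a square grid by an unknown linear score leaves only polynomially many orders, but the rate is $L^{1/6}\sqrt T$ (Section 7).

The main obstacle is that the width enters twice. Up to $w$ lists are needed to reach all options, and a union bound over the possible sets of tested options costs another factor of about $w$. Paying both gives $w\sqrt T$. We show that the two costs trade off: there is a design under which the options covered with probability about $q$ form only $\exp(\tilde O(qw))$ different patterns. The proof combines Brouwer's theorem with the entropy growth of unions of independent random sets.

## 2 Related Literature

In standard cascading bandits [Kveton et al., 2015], the expected reward does not depend on the order, and the minimax regret is $\tilde\Theta(\sqrt{LT})$ [Vial et al., 2022].

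CCB with known costs is Pandora's box with binary prizes, for which Liu et al. [2025] obtain regret $\tilde O(\sqrt{LT})$. Hu and Ghuge [2026] extend this rate, multiplied by the reward range, to strongly monotone stochastic problems. Gupta et al. [2026] treat $k$-of-$n$ testing, and Perrault et al. [2019] study a related search under precedence constraints. In all of these bounds, the leading term grows polynomially with the number of options. Our case $w=L$ closes the $\sqrt L$ gap left by Tamakoshi and Ito, as these results would suggest. Our contribution is the rate for every family. Sample complexity independent of the number of options was known for the fixed-order prophet problem [Jin et al., 2024], which resembles the case $w=1$.

The closest idea to the width is the spanning capacity of Jia et al. [2023], which measures a policy class on its worst deterministic environment. It determines sample complexity with a generative model up to factors that include the logarithm of the class size, and it does not suffice under online access. Our result is online and avoids that logarithm, which can be of order $L$ even when $w=2$.

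Free sets are standard in the theory of antimatroids and convex geometries [Edelman and Jamison, 1985]. Lemma 4 is a many-copy version of the argument of Gilmer [2022], sharpened by Sawin [2022] among others. Elimination with experimental design is a standard scheme [Wagenmaker et al., 2021], and exploration with $1/N$ bonuses follows Ménard et al. [2021]. The confidence bounds of Section 5 adapt the shaded empirical distributions of Guo et al. [2021].

## 3 Problem Setting

Let $L,T\ge2$, with $T$ known. The $s$-th test of option $i$ reveals an outcome $X_i^{(s)}\in\{0,1\}$ with mean $\theta_i$ and a cost $Y_i^{(s)}\in[0,1]$ with mean $c_i$. These pairs are independent across $i$ and i.i.d. in $s$. All values $\theta_i,c_i\in[0,1]$ are allowed. An option with $\theta_i=c_i=0$ is *null*.

A list is a sequence of distinct options, and we also regard it as a set. We write $I_{\le k}$ for the first $k$ options of $I$, and $I^-$ for $I$ without its last option. For a set $J$ and a vector $x$, let
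$$x(J):=\sum_{i\in J}x_i,\qquad S(J):=\prod_{i\in J}(1-\theta_i).$$

At round $t$, the learner selects a list $I_t$, which is tested until the first success or until it ends. The learner observes the tested prefix $O_t$ and receives the success indicator minus the costs. We write $\mathbb E_t$ for expectation given the past and $I_t$. With $n=|I|$ and $S_k=S(I_{\le k})$, the expected reward of $I$ is
$$\mu(I)=1-S_n-\sum_{k=1}^nS_{k-1}c_{I(k)}.$$
For any other parameters $(\tilde\theta,\tilde c)$, subtraction gives
$$\tilde\mu(I)-\mu(I)=(S_n-\tilde S_n)+\sum_k(S_{k-1}-\tilde S_{k-1})\tilde c_{I(k)}+\sum_kS_{k-1}(c-\tilde c)_{I(k)}.\tag{1}$$

A *family* $\mathcal I$ is a set of lists that is closed under taking prefixes and contains a nonempty list. The learner knows $\mathcal I$. We define
$$\mu^*:=\max_{I\in\mathcal I}\mu(I),\qquad \mathrm{reg}_t:=\mu^*-\mu(I_t),\qquad R_T:=\mathbb E\sum_{t=1}^T\mathrm{reg}_t.$$

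A set $\Sigma$ of candidate orders of $[L]$ gives the family $\mathcal I(\Sigma)$ of their prefixes. An order *sorts* an instance if $\theta_ic_j\ge\theta_jc_i$ whenever $i$ precedes $j$. If some order in $\Sigma$ sorts the instance, then $\mu^*$ is the optimum over all lists [Zhou et al., 2018], and $R_T$ is the usual CCB regret. Our upper bounds hold with or without this property.

**Definition 1 (Width).** *A set $D\subseteq[L]$ is free if, for every $a\in D$, some $I\in\mathcal I$ satisfies $I\cap D=\{a\}$. The width $w$ of $\mathcal I$ is the largest size of a free set.*

Let $\ell:=\lceil10\log(LT)\rceil\ge14$. The notation $\tilde O$ hides powers of $\ell$, and all other hidden constants are universal.

Both algorithms use the following confidence bounds. For a nonempty set $J$ and $n\ge1$, let
$$\hat S_n(J):=\frac1n\sum_{s\le n}\prod_{i\in J}(1-X_i^{(s)}),\qquad \hat c_n(J):=\frac1n\sum_{s\le n}\sum_{i\in J}Y_i^{(s)}.$$
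Given an estimate $\hat x$, take the smallest $y\ge0$ such that
$$\hat x\le y+\sqrt{2v(y)\ell/n}+\ell/n.$$
We call this value $\mathrm{LS}_n(J)$ when $\hat x=\hat S_n(J)$ and $v(y)=y(1-y)$. We call it $\mathrm{LC}_n(J)$ when $\hat x=\hat c_n(J)$ and $v(y)=y$. For $n=0$, both are zero. Both are nondecreasing in $\hat x$, and $\mathrm{LC}$ is 1-Lipschitz in $\hat x$.

## 4 Analysis for an Arbitrary Family

### 4.1 The Design

For a set of lists $\mathcal A$ and a set of options $E$, let $\mathcal A|_E:=\{A\cap E:A\in\mathcal A\}$ be the set of *traces* on $E$. For a distribution $\pi$ on lists, let $\pi(i):=\mathbb P_{A\sim\pi}(i\in A)$. Let $r_{\max}:=\lceil\log_2w\rceil$.

**Lemma 1 (Design).** *For every nonempty $\mathcal A\subseteq\mathcal I$, there are a distribution $\pi$ on $\mathcal A$ and a partition $E_0,\dots,E_{r_{\max}}$ of the options occurring in $\mathcal A$ such that, for every $r$,*
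$$\pi(i)\ge\frac{2^{-r}}{2\ell}\quad(i\in E_r),\qquad \log\big|\mathcal A|_{E_r}\big|\le2^{-r}w\ell^2.$$

The proof is in Appendix B. In every layer $E_r$, the cost of a union bound divided by the sampling probability is $\tilde O(w)$.

### 4.2 Main Algorithmic Components

Cost-aware Cascading Design and Elimination (CC-DE) maintains a set of active lists, initially $\mathcal I$. Let $N_i$ be the current number of tests of option $i$, and define
$$\underline f_i:=\mathrm{LS}_{N_i}(\{i\}),\qquad \underline c_i:=\mathrm{LC}_{N_i}(\{i\}),\qquad b_i:=\frac{17\ell^2}{N_i+1},$$
$$\underline S(I):=\prod_{i\in I}\underline f_i,\qquad \underline W(I):=\sum_k\underline S(I_{\le k-1})\,b_{I(k)}.$$
Phase $j=1,2,\dots$ uses $\varepsilon:=2^{-j}$ and $M:=16w\ell^5/\varepsilon^2$, and has three steps.

1. **Calibration.** Deactivate every list with $\underline c(I)>\ell$. If an active list has $\underline W(I)>\varepsilon$, select it for one round, update the statistics, and repeat this step. Otherwise, freeze the quantities above for the rest of the phase. The *cut* $I'$ of an active list $I$ is its longest prefix $P$ with $\underline S(P^-)\ge\varepsilon$. The empty list is its own cut.

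2. **Sampling.** For $d=0,\dots,j$, let $\mathcal A_d$ consist of the nonempty prefixes $P$ of active lists with $\underline S(P^-)\ge2^{-d}$. Take $\pi_d$ and $(E_{d,r})_r$ from Lemma 1 applied to $\mathcal A_d$. For $4\ell M$ rounds, independently draw $P\sim\pi_d$ and select a fixed cut that extends $P$.

3. **Elimination.** Give option $i$ the quota $n_i:=\max\{\lceil M2^{-d-r}\rceil:i\in E_{d,r}\}$. Let $\hat\theta_i$ and $\hat c_i$ be the means of its first $n_i$ observations in Step 2, and let $\hat\mu$ be the expected reward under these estimates. Keep an active list $I$ if
$$\hat\mu(I')\ge\max_{J\text{ active}}\hat\mu(J')-110\ell\varepsilon.$$

If a quota is missed, or if no nonempty list remains active, the algorithm selects the empty list from then on.

### 4.3 Theoretical Guarantee

**Theorem 1.** *For every family of width $w$ and every instance, CC-DE selects only lists in $\mathcal I$ and satisfies*
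$$R_T=O\big(\ell^{9/2}\sqrt{wT}+\ell^4L\big).$$

**Proof sketch.** Appendix C contains the full proof.

*Calibration.* An option in a selected list may go unobserved because an earlier one succeeds. Step 1 determines, within a factor of six, the probability of reaching each position of each cut. Its regret is charged to the sum of $b_i$ over all tests, which is $\tilde O(L)$.

*Uniform estimation.* Lemma 1 and Bernstein's inequality bound the summed estimation error of every $P\in\mathcal A_d$ by $2^{d/2}\varepsilon$. Deeper prefixes have larger errors but are reached less often, so every cut is evaluated to within $O(\ell\varepsilon)$.

*Summation.* Step 2 lasts $\tilde O(w/\varepsilon^2)$ rounds and uses only $O(\ell\varepsilon)$-optimal lists. Summing over the phases gives the leading term.

## 5 Removing the Enumeration for Partial Orders: Block-CC-UCB

CC-DE manipulates the whole family and need not run in polynomial time. We now suppose that $[L]$ is partitioned into chains $C_1,\dots,C_w$. The *chain family* consists of the lists in which each option is preceded by all earlier options of its chain. Its width is $w$.

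Block-CC-UCB shares one confidence bound among many options. The *level* of option $i$ is the largest number of the form $2^r-1$, with $r\ge0$, that does not exceed $N_i$. Levels are nonincreasing along each chain. A *block* is a maximal interval of a chain with a common level.

For a block $(i_1,i_2,\dots)$ of level $n$, let $J_k:=\{i_1,\dots,i_k\}$ and set
$$1-\tilde\theta_{i_k}:=\frac{\mathrm{LS}_n(J_k)}{\mathrm{LS}_n(J_{k-1})},\qquad \tilde c_{i_k}:=\mathrm{LC}_n(J_k)-\mathrm{LC}_n(J_{k-1}).$$
Here $\mathrm{LS}_n(\varnothing):=1$, $\mathrm{LC}_n(\varnothing):=0$ and $0/0:=0$. These parameters lie in $[0,1]$. At each round, the algorithm computes a list of the chain family that maximizes $\tilde\mu$. It selects this list, truncated after the first position at which $\tilde S$ falls below $1/T$.

The maximization takes polynomial time. Add an auxiliary option with $(\theta,c)=(1,1)$ as a separate chain, to represent stopping. The task is then to order tests so as to minimize the expected cost until the first success, subject to chain constraints. Garey [1973] solves this by merging consecutive options of a chain that violate the efficiency order and sorting the merged options.

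**Theorem 2.** *On the chain family, Block-CC-UCB satisfies, for every instance,*
$$R_T=O\big(\ell^3\sqrt{wT}+\ell^6L\big).$$

Suppose the instance is sorted by a linear extension of a known partial order whose largest antichain has size $w$. Dilworth's theorem partitions the options into $w$ chains, and the resulting chain family contains an optimal list. Theorem 2 then bounds the usual CCB regret.

**Proof sketch.** Every admissible list is a disjoint union of initial segments of blocks, so one bound per segment suffices for optimism. The regret of a round is controlled by the confidence widths of the tested segments. Blocks change over time, so we sum these widths by weighting each option with its share of the chain up to that option. The shares add up to a logarithm in each chain. Details are in Appendix D.

## 6 Minimax Lower Bound

**Theorem 3.** *For every family of width $w$ and every algorithm, even one that may select lists outside $\mathcal I$, some instance has*
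$$R_T=\Omega\big(\min\{T,\sqrt{wT}\}\big).$$
*If $\mathcal I=\mathcal I(\Sigma)$, the instance can be chosen so that an order in $\Sigma$ sorts it.*

*Proof.* Let $D$ be a free set of size $w$, and make all other options null.

For $w\ge2$, we apply the reduction of Tamakoshi and Ito [2026] to $D$. Give every option in $D$ success probability one and a Bernoulli cost. The mean cost is $1/2-\Delta$ for one option $a$ and $1/2$ for the others. A list that meets $D$ amounts to pulling its first member of $D$ in a $w$-armed bandit. A list that misses $D$ earns and reveals nothing, so it is no better than a pull whose feedback is ignored.

Since $D$ is free, $\mu^*=1/2+\Delta$. For a suitable $\Delta$, every MAB algorithm has regret $\Omega(\min\{T,\sqrt{wT}\})$ for some $a$ [Auer et al., 2002, proof of Theorem 5.1]. Any order in which $a$ comes first among $D$ sorts this instance.

For $w=1$, let $D=\{a\}$ and $\theta_a=1/2$. Let the cost of $a$ be Bernoulli with mean $1/2\pm\Delta$, where $\Delta=1/(8\sqrt T)$. Every order sorts both instances. The KL divergence between the two laws of the history is at most $16\Delta^2T=1/4$, so their total variation distance is below $1/2$. In each round, the two probabilities of deciding wrongly whether to include $a$ therefore sum to at least $1/2$. Each wrong decision costs $\Delta$, so one instance has $R_T\ge\sqrt T/32$. □

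Theorems 1 and 3 give minimax regret $\tilde\Theta(\sqrt{wT})$ for $T\ge L^2/w$. At short horizons, a learner confined to $\mathcal I$ cannot in general avoid a polynomial dependence on $L$.

**Theorem 4.** *Let $\mathcal I$ consist of the prefixes of $(1,\dots,L)$, so that $w=1$, and let $m=\min\{T,\lfloor\sqrt L\rfloor\}$. Every algorithm that selects only lists in $\mathcal I$ has $R_T\ge m/4$ on some instance.*

*Proof.* Run the algorithm with all options null. Let $k_t$ be the greatest length selected in the first $t$ rounds, with $k_0=0$. If $\mathbb P(k_m<L)\ge1/2$, change option $L$ to $(\theta,c)=(1,0)$. The regret is then at least $m/2$.

Otherwise, draw $k$ uniformly from $[L]$ and change options $k,\dots,L$ to $(\theta,c)=(0,1)$. The run is unchanged until it first reaches $k$. If $k_{t-1}<k\le k_t$, that round loses $k_t-k+1$. On $\{k_m=L\}$, the average of this loss over $k$ is at least
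$$\frac1{2L}\sum_{t\le m}(k_t-k_{t-1})^2\ge\frac L{2m}\ge\frac m2.\qquad\square$$

## 7 Examples

**Candidate rankings.** With $N$ candidate orders, $w\le N$, because each order puts only one member of a set first. In particular, a known order leaves only the stopping point to be learned, and the rate is $\sqrt T$.

**Partial orders.** Let $\Sigma$ be the linear extensions of a partial order. Two comparable options cannot lie in a free set. Conversely, if $a$ belongs to an antichain $D$, the predecessors of $a$ followed by $a$ form a list that meets $D$ only in $a$. The free sets are thus exactly the antichains. Theorem 1 also covers the case where the partial order is a hard precedence constraint unrelated to efficiency.

**An approximate ranking.** Suppose that the true rank of each option is within $s$ of its label, where $1\le s<L$. The set $[s+1]$ is free, and options whose labels differ by at least $2s$ never change order. Hence $s+1\le w\le2s$, and the rate is $\sqrt{sT}$.

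**A linear score.** Give the options distinct feature vectors $x_i$, and let $\Sigma$ consist of the tie-free orders by $\langle u,x_i\rangle$. An option can come first in $D$ exactly when its vector is a vertex of the convex hull of the vectors of $D$. Thus $w$ is the largest number of points in convex position. For a $\sqrt L\times\sqrt L$ grid, this is $\Theta(L^{1/3})$ [Jarník, 1926], and the rate is $L^{1/6}\sqrt T$.

## 8 Limitations

First, the bounds match only for $T\ge L^2/w$ and up to logarithmic factors. For $w=1$, the best additive term lies between $\sqrt L$ and $\tilde O(L)$.

Second, the polynomial-time guarantee covers chain constraints and partial orders that the efficiencies respect. For other families, the result is statistical.

Third, the constants in CC-DE are large, and we report no experiments. We also do not study problem-dependent bounds or dependence between options.

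## 9 Conclusion

At long horizons, one integer measures the value of any prior knowledge about the order in CCB. The minimax regret is $\tilde\Theta(\sqrt{wT})$, where $w$ is the largest number of options that can each be placed ahead of the others. Although the sure-success construction makes no use of the cascade, it gives the correct rate for every family of width at least two.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

P. Edelman and R. Jamison. The theory of convex geometries. *Geom. Dedicata*, 19, 1985.

M. Garey. Optimal task sequencing with precedence constraints. *Discrete Math.*, 4, 1973.

J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055, 2022.

C. Guo, Z. Huang, Z. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

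A. Gupta, V. Nagarajan, R. Tan, and Z. Zhuo. Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.

T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24, 1926.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

B. Jin, T. Kesselheim, W. Ma, and S. Singla. Sample complexity of posted pricing for a single item. *NeurIPS*, 2024.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

J. Liu, Z. Chen, K. Wang, H. Luo, and L. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. arXiv:2505.18828, 2025.

P. Ménard, O. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

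P. Perrault, V. Perchet, and M. Valko. Finding the bandit in a graph: Sequential search-and-stop. *AISTATS*, 2019.

W. Sawin. An improved lower bound for the union-closed set conjecture. arXiv:2211.11504, 2022.

Y. Tamakoshi and S. Ito. Regret decomposition and bounds for cost-aware cascading bandits. *NeurIPS*, 2026.

D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

R. Zhou, C. Gan, J. Yang, and C. Shen. Cost-aware cascading bandits. *IJCAI*, 2018.

## A Auxiliary Lemmas

We always have $0\le\mu^*\le1$ and $\mathrm{reg}_t\le L+1$. We use Bernstein's inequality in the following form. If the $Z_s$ are independent and centered, with $|Z_s|\le B$ and total variance at most $V$, then
$$\mathbb P\Big(\big|\textstyle\sum_sZ_s\big|>\sqrt{2Vx}+Bx\Big)\le2e^{-x}.$$

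**Lemma 2 (Confidence bounds).** *Fix a nonempty $J$ and $n\ge0$. Let $(x,\underline x,\kappa)$ be $(S(J),\mathrm{LS}_n(J),1)$ or $(c(J),\mathrm{LC}_n(J),|J|)$, and let $v_0:=\min\{v(x),v(\underline x)\}$ for the corresponding $v$. With probability at least $1-2e^{-\ell}$,*
$$0\le x-\underline x\le8\sqrt{\frac{v_0\ell}{n+1}}+\frac{12\kappa\ell}{n+1}.$$

*Proof.* For $n=0$, use $x\le\kappa$. Otherwise, let $a=\ell/n$. Bernstein's inequality gives $|\hat x-x|\le\sqrt{2v(x)a}+a$ with the stated probability, and then $\delta:=x-\underline x\ge0$. Since $v$ is 1-Lipschitz,
$$\delta\le\sqrt{2v(x)a}+\sqrt{2v(\underline x)a}+2a\le2\sqrt{2v_0a}+\sqrt{2\delta a}+2a.$$
Using $\sqrt{2\delta a}\le\delta/2+a$, we get $\delta\le4\sqrt{2v_0a}+6a$. Finally, $a\le2\ell/(n+1)$. □

**Lemma 3 (Comparator).** *Let $I^*$ maximize $\mu$ over $\mathcal I$. Truncate it after the first position $n$ with $S_n<1/T$, if there is one, and call the result $I^\circ$. Then $\mu(I^\circ)\ge\mu^*-1/T$ and $c(I^\circ)\le\ell$.*

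*Proof.* A deleted suffix is reached with probability below $1/T$ and earns at most one. This gives the first claim.

For the second, let $n=|I^\circ|\ge1$ and index options by position. Let $V_k\le1$ be the expected reward of the suffix of $I^*$ starting at position $k$. For $k\le n$, this suffix is reached with positive probability, so optimality and prefix-closure give $V_k\ge0$. For $k<n$, the recursion $V_k=\theta_k-c_k+(1-\theta_k)V_{k+1}$ yields $c_k\le\theta_k+V_{k+1}-V_k$. Also, $\sum_{k<n}\theta_k\le-\log S_{n-1}\le\log T$. Summing and adding $c_n\le1$ gives $c(I^\circ)\le\log T+2\le\ell$. □

## B Proof of Lemma 1

Let $\mathcal U$ be the collection of all unions of lists in $\mathcal I$. If $\mathcal U$ shatters $D$, then each singleton in $D$ is the trace of a union of lists, and hence of a single list. So $D$ is free, and the Sauer–Shelah lemma gives
$$\log|\mathcal U|\le w\log(L+1).\tag{2}$$

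**Lemma 4 (Entropy on rarely covered options).** *Let $A$ be a random member of $\mathcal U$, and let $p\in(0,1]$. If $\mathbb P(i\in A)\le p$ for every $i\in G$, then*
$$H(A\cap G)\le8p\log L\,\log|\mathcal U|+1.$$

*Proof.* The binary entropy $h$, in nats, satisfies
$$2x(1-x)\le h(x)\le2x(1-x)\log L+1/L.\tag{3}$$
The lower bound follows from $-\log y\ge1-y$. For the upper bound, assume $x\le1/2$ by symmetry and use $h(x)\le x\log(e/x)\le x\log L+1/L$.

Let $B=A\cap G$, $z_i=\mathbb P(i\in B\mid B\cap[i-1])$ and $V=\sum_i\mathbb E[z_i(1-z_i)]$. The chain rule and (3) give $H(B)\le2V\log L+1$.

Take $k=\lceil1/(4p)\rceil$ independent copies $B_1,\dots,B_k$, with conditional probabilities $z_{s,i}$. Their union is the trace on $G$ of a member of $\mathcal U$, so its entropy is at most $\log|\mathcal U|$. Apply the chain rule to the union, and in the $i$-th term condition further on every $B_s\cap[i-1]$. With (3) and independence, this gives
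$$\log|\mathcal U|\ge\sum_i\mathbb E\,h\Big(\prod_{s=1}^k(1-z_{s,i})\Big)\ge2\sum_i(\alpha_i^k-\gamma_i^k),$$
where $\alpha_i=\mathbb E[1-z_i]$ and $\gamma_i=\mathbb E[(1-z_i)^2]\ge1-2p$.

We have $\gamma_i^{k-1}\ge1-2p(k-1)\ge1/2$. Hence $\alpha_i^k-\gamma_i^k\ge k(\alpha_i-\gamma_i)/2$. Since $\sum_i(\alpha_i-\gamma_i)=V$, we obtain $\log|\mathcal U|\ge kV\ge V/(4p)$. □

**Lemma 5 (One scale).** *For every nonempty $\mathcal A\subseteq\mathcal I$ and $q\in(0,1/2]$, there is a distribution $\pi$ on $\mathcal A$ such that $G=\{i:\pi(i)<q\}$ satisfies*
$$\log\big|\mathcal A|_G\big|\le16q\log L\,\log|\mathcal U|+1.$$

*Proof.* For each $G\subseteq[L]$, choose one list of $\mathcal A$ for each trace on $G$, and let $\nu_G$ be uniform on the chosen lists. Define
$$G_s(\pi):=\{i:\pi(i)<s\},\qquad \Phi(\pi):=\frac1q\int_q^{2q}\nu_{G_s(\pi)}\,ds.$$
The sets $G_s(\pi)$ and $G_s(\pi')$ differ only for $s$ in a set of measure at most $\sum_i|\pi(i)-\pi'(i)|$. Thus $\Phi$ is a continuous map of the simplex to itself, and Brouwer's theorem gives a fixed point $\pi$. Write $G_s=G_s(\pi)$.

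Draw $s$ uniformly from $[q,2q]$ and then $A\sim\nu_{G_s}$, so that $A\sim\pi$. Since $G_q\subseteq G_s\subseteq G_{2q}$,
$$\log\big|\mathcal A|_{G_q}\big|\le\mathbb E\log\big|\mathcal A|_{G_s}\big|=H(A\cap G_s\mid s)\le H(A\cap G_{2q}).$$
Apply Lemma 4 with $p=2q$. □

*Proof of Lemma 1.* For $1\le r\le r_{\max}$, take $\pi^{(r)}$ and $G^{(r)}$ from Lemma 5 with $q=2^{-r}$.

Let $G^{(0)}=[L]$, and let $\pi^{(0)}$ be uniform on a minimal subfamily of $\mathcal A$ that covers all options occurring in $\mathcal A$. (If no option occurs, the lemma is trivial.) Each member of this subfamily contains an option that no other member contains. Choosing one such option per member gives a free set. Hence $\pi^{(0)}(i)\ge1/w\ge2^{-r_{\max}}$ for every option occurring in $\mathcal A$.

Let $\pi$ be the average of these $r_{\max}+1\le\ell$ distributions. Put $i$ in $E_r$ for the largest $r$ with $i\in G^{(r)}$. If $r<r_{\max}$, then $\pi^{(r+1)}(i)\ge2^{-r-1}$. If $r=r_{\max}$, then $\pi^{(0)}(i)\ge2^{-r}$. This proves the first inequality.

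For $r=0$, the second inequality follows from (2). For $r\ge1$, use $E_r\subseteq G^{(r)}$, Lemma 5, (2) and $2^{-r}w\ge1/2$ to obtain
$$\log\big|\mathcal A|_{E_r}\big|\le2^{-r}w\big(16\log^2(L+1)+2\big)\le2^{-r}w\ell^2.\qquad\square$$

## C Proof of Theorem 1

Step 2 of phase $j$ lasts at least $4^j$ rounds. Hence every phase that starts has $j+1\le\ell$, and every phase that reaches Step 3 has $\varepsilon\ge1/T$.

Write $\bar\theta_i:=1-\underline f_i$. We call the current statistics *valid* if, for all $i$,
$$\underline c_i\le c_i\le2\underline c_i+b_i,\qquad \underline f_i\le1-\theta_i\le\underline f_i(1+\bar\theta_i/\ell)+b_i.\tag{4}$$
We have $8\sqrt{v_0\ell/(n+1)}\le v_0/\ell+16\ell^2/(n+1)$ and $12\ell\le\ell^2$. By Lemma 2, the statistics are therefore valid at all times, except with probability $4LTe^{-\ell}$.

An active list may end in a costly suffix that has rarely been observed. To handle this, we use the *capped reward*
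$$\mu^+(I):=1-S(I)-\mathbb E\min\{c(O),3\ell\},$$
where $O$ is the tested prefix when $I$ is selected. It equals $\mu(I)$ if $c(I)\le3\ell$.

**Lemma 6 (Calibration).** *Suppose the frozen statistics are valid. For every active list $I$ with cut $I'$:*

*(a) $\theta(I')\le\ell$ and $c(I')\le3\ell$.*

*(b) $\underline S(P^-)\le S(P^-)\le6\underline S(P^-)$ for every nonempty prefix $P$ of $I'$.*

*(c) $|\mu^+(I)-\mu(I')|\le18\ell\varepsilon$.*

*Proof.* The definition of the cut gives $\theta(I')\le\bar\theta(I')\le\log(1/\varepsilon)+1\le\ell$. It also gives $\varepsilon\,b(I')\le\underline W(I)\le\varepsilon$. Hence $c(I')\le2\underline c(I)+1\le3\ell$, which proves (a).

Let $g_i:=\min\{1-\theta_i,\ \underline f_i(1+\bar\theta_i/\ell)\}$, so that $0\le1-\theta_i-g_i\le b_i$. Since $\bar\theta(I')\le\ell$, every prefix $Q$ of $I'$ satisfies $\prod_{i\in Q}g_i\le e\,\underline S(Q)$. Telescoping the difference of products gives
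$$S(Q)\le\prod_{i\in Q}g_i+\sum_{k\le|Q|}b_{I(k)}\prod_{l<k}g_{I(l)}\le e\big(\underline S(Q)+\varepsilon\big).$$
Taking $Q=P^-$ and using (4) proves (b).

By (a), $\mu^+(I')=\mu(I')$. If $I'\ne I$, then $\underline S(I')<\varepsilon$, so $S(I')\le6\varepsilon$. The capped rewards of $I$ and $I'$ can differ only when all of $I'$ fails, and then by at most $3\ell$. This proves (c). □

**Lemma 7 (Uniform estimation).** *Condition on a history up to the end of Step 1 at which the statistics are valid, and let Step 2 run to completion. Except with probability $\ell(L+2\ell)e^{-\ell}$, all quotas are met and every cut satisfies*
$$|\hat\mu(I')-\mu(I')|\le45\ell\varepsilon.$$

*Proof.* Let $n_{d,r}:=M2^{-d-r}$. Then $n_{d,r}\ge8\ell^5$.

*Quotas.* The rounds that use $\pi_d$ are i.i.d. By Lemmas 1 and 6(b), each of them tests $i\in E_{d,r}$ with probability at least $2^{-d-r}/(2\ell)$. The expected number of such tests is at least $2n_{d,r}$. By the Chernoff bound, fewer than $n_{d,r}$ occur with probability at most $e^{-n_{d,r}/4}\le e^{-\ell}$. There are at most $\ell L$ pairs $(d,i)$.

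*Sums over prefixes.* The quotas are fixed by the conditioning. For the analysis, define $\hat\theta_i$ and $\hat c_i$ from the next $n_i$ unused samples of option $i$, whether or not they are observed. These samples are independent of the history and across options. Let $\xi$ denote $\hat\theta-\theta$ or $\hat c-c$.

Fix $d$ and $r$, and let $x=2^{1-r}w\ell^2\ge\ell^2$ and $y=2^{d/2}\varepsilon\le1$. For a trace $B\in\mathcal A_d|_{E_{d,r}}$, the sum $\xi(B)$ consists of independent centered terms bounded by $1/n_{d,r}$. By Lemma 6(a), its variance is at most $3\ell/n_{d,r}$. Since $x/n_{d,r}=y^2/(8\ell^3)$, Bernstein's inequality gives
$$|\xi(B)|\le\frac{\sqrt3}{2}\cdot\frac y\ell+\frac{y^2}{8\ell^3}\le\frac y\ell$$
except with probability $2e^{-x}$.

By Lemma 1, there are at most $e^{x/2}$ traces, so the bound holds for all of them except with probability $2e^{-x/2}\le e^{-\ell}$. There are at most $2\ell^2$ choices of $(d,r,\xi)$. Outside these failure events, summing over the layers gives
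$$|\xi(P)|\le2^{d/2}\varepsilon\qquad\text{for all }d\le j\text{ and }P\in\mathcal A_d.\tag{5}$$

*Weighted sums.* Fix a nonempty cut, index its options by position, and let $\Xi_k:=\sum_{l\le k}S_{l-1}\xi_l$. For $u\in(0,1)$, let $P_u$ be the prefix formed by the positions $l\le k$ with $S_{l-1}>u$. Then $\Xi_k=\int_0^1\xi(P_u)\,du$.

Lemma 6(b) gives $\underline S(P_u^-)>u/6$. The least $d$ with $P_u\in\mathcal A_d$ therefore satisfies $2^d\le12/u$. By (5),
$$|\Xi_k|\le\varepsilon\int_0^1\sqrt{12/u}\,du\le7\varepsilon.\tag{6}$$

*Rewards.* Take $\xi=\hat\theta-\theta$ and $a_l:=\prod_{l<s\le k}(1-\hat\theta_s)$, which is nondecreasing in $l$ with $a_k=1$. Telescoping and summation by parts give
$$S_k-\hat S_k=\sum_{l\le k}S_{l-1}\xi_la_l=\Xi_k-\sum_{l<k}\Xi_l(a_{l+1}-a_l).$$
Hence $|S_k-\hat S_k|\le14\varepsilon$. By (5) and Lemma 6(a), $\hat c(I')\le3\ell+1$. Using (1), with (6) for its last sum, we conclude that
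$$|\hat\mu(I')-\mu(I')|\le14\varepsilon(3\ell+2)+7\varepsilon\le45\ell\varepsilon.\qquad\square$$

*Proof of Theorem 1.* Let the good event be that the statistics are always valid and the conclusion of Lemma 7 holds in every completed phase. Its complement has probability at most $(4LT+\ell^2L+2\ell^3)e^{-\ell}$ and contributes $O(1)$ to $R_T$.

On the good event, we claim that throughout phase $j$ the list $I^\circ$ of Lemma 3 is active, and every active list satisfies
$$\mu^+(I)\ge\mu^*-500\ell\,2^{-j}.\tag{7}$$
For $j=1$, (7) follows from $\mu^+\ge-3\ell$. Step 1 never removes $I^\circ$, because $\underline c(I^\circ)\le c(I^\circ)\le\ell$.

In Step 3, Lemmas 6(c) and 7 give $|\hat\mu(I')-\mu^+(I)|\le63\ell\varepsilon$. The cut of $I^\circ$ thus has estimate at least $\mu^*-64\ell\varepsilon$. Every cut belongs to $\mathcal I$ and has estimate at most $\mu^*+45\ell\varepsilon$. So $I^\circ$ survives. Every survivor has $\mu^+(I)\ge\mu^*-(64+110+63)\ell\varepsilon$, which implies (7) for phase $j+1$.

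*Calibration rounds.* Let $W_t:=\mathbb E_t[b(O_t)]$, with $b$ evaluated before round $t$. In a calibration round, $W_t\ge\underline W(I_t)>\varepsilon$. Moreover, (4) gives $c(O_t)\le2\ell+b(O_t)$, so
$$\mu^+(I_t)-\mu(I_t)=\mathbb E_t\big(c(O_t)-3\ell\big)_+\le W_t.$$
With (7), this yields $\mathrm{reg}_t\le501\ell W_t$. Each test increases the corresponding count by one, so, without restricting to the good event,
$$\mathbb E\sum_tW_t\le17\ell^2L(1+\log T).$$
Calibration therefore contributes $O(\ell^4L)$.

*Sampling rounds.* By (7) and Lemma 6(c), each sampling round of phase $j$ has regret at most $518\ell\,2^{-j}$. There are at most $64w\ell^74^j$ such rounds. Their total contribution is at most
$$518\ell\sum_j\min\{2^{-j}T,\ 64w\ell^72^j\}=O\big(\ell^{9/2}\sqrt{wT}\big).$$

Finally, if no nonempty list is active, then $I^\circ$ is empty, and the remaining rounds contribute at most one. □

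## D Proof of Theorem 2

Lemma 2 holds for all intervals of all chains and all $n\le T$, except with probability $4L^2Te^{-\ell}$. The exception contributes $O(1)$ to the regret.

Let $m_i:=\theta_i+c_i$. For a subset $J$ of a block of level $n$, define
$$\beta(J):=8\sqrt{\frac{\ell\,m(J)}{n+1}}+\frac{12\ell|J|}{n+1}.$$
Let $\beta_t:=\sum_K\beta(K\cap O_t)$, where $K$ ranges over the blocks at round $t$.

**Lemma 8 (Per-round regret).** *If the confidence bounds used at round $t$ satisfy the conclusion of Lemma 2, then*
$$\mathrm{reg}_t\le2\ell\,\mathbb E_t\beta_t+1/T.$$

*Proof.* Every admissible list $P$ is a disjoint union of initial segments $J$ of blocks. For each segment, $\tilde S(J)=\mathrm{LS}_n(J)$ and $\tilde c(J)=\mathrm{LC}_n(J)$. Hence $\tilde S(P)\le S(P)$ and $\tilde c(P)\le c(P)$.

The last sum in (1) is the expectation of $(c-\tilde c)(O)$ over the tested prefix $O$. All terms in (1) are thus nonnegative, and $\tilde\mu\ge\mu$ on the chain family. Lemma 3, applied to $(\tilde\theta,\tilde c)$, gives
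$$\mathrm{reg}_t\le\tilde\mu(I_t)-\mu(I_t)+1/T,\qquad \tilde c(I_t)\le\ell.$$
For $I=I_t$, Lemma 2 bounds the last sum in (1) by $\mathbb E_t\beta_t$.

Now fix a prefix $P$ of $I_t$ and a nonempty segment $J=K\cap P$. Let $J_0$ be the shortest nonempty initial segment of $J$ with $\theta(J_0)\ge\min\{\theta(J),1/4\}$. Since $S(J)(1-S(J))\le\min\{\theta(J),1/4\}$, Lemma 2 gives $S(J)-\tilde S(J)\le\beta(J_0)$.

By minimality, all options of $J_0^-$ fail with probability at least $3/4$. If they fail and all of $P\setminus J$ fails, then $J_0\subseteq O_t$. Therefore
$$\mathbb E_t\,\beta(K\cap O_t)\ge\tfrac34\,S(P\setminus J)\,\beta(J_0).$$
Telescoping over the segments of $P$ gives
$$S(P)-\tilde S(P)\le\sum_JS(P\setminus J)\big(S(J)-\tilde S(J)\big)\le\tfrac43\,\mathbb E_t\beta_t.$$
By (1), $\tilde\mu(I_t)-\mu(I_t)\le\big(\tfrac43(1+\ell)+1\big)\mathbb E_t\beta_t\le2\ell\,\mathbb E_t\beta_t$. □

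*Proof of Theorem 2.* We bound $\sum_t\beta_t$ on every sample path. Let $n_{i,t}$ be the level of $i$ at round $t$. There are at most $\ell$ levels, and an option is tested at most $n+1$ times at level $n$. Hence
$$\sum_{t:\,i\in O_t}\frac1{n_{i,t}+1}\le\ell.\tag{8}$$
The second terms in $\beta$ therefore sum to at most $12\ell^2L$.

For $i\in C_a$, let $\Lambda_i$ be $1/w$ plus the sum of $m$ along $C_a$ up to and including $i$. Comparison with an integral gives
$$\sum_{i\in C_a}\frac{m_i}{\Lambda_i}\le\log(1+2Lw)\le\ell.\tag{9}$$
Let $y_{a,t}:=1/w+m(C_a\cap O_t)$. The set $C_a\cap O_t$ is an initial segment of the chain, so $\Lambda_i\le y_{a,t}$ for each of its members. Since a chain has at most $\ell$ blocks, the Cauchy–Schwarz inequality gives
$$\sum_{K\subseteq C_a}\sqrt{\sum_{i\in K\cap O_t}\frac{m_i}{n_{i,t}+1}}\le\sqrt{\ell\,y_{a,t}\sum_{i\in C_a\cap O_t}\frac{m_i}{\Lambda_i(n_{i,t}+1)}}.$$
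Summing over $a$ and $t$, applying Cauchy–Schwarz again, and using (8) and (9), we obtain
$$\sum_t\beta_t\le8\ell^2\sqrt{w\sum_{a,t}y_{a,t}}+12\ell^2L.$$

Finally, $\mathbb E_t\theta(O_t)=1-S(I_t)\le1$ and $\mathbb E_tc(O_t)\le1-\mu(I_t)\le1+\mathrm{reg}_t$. Thus $\mathbb E\sum_{a,t}y_{a,t}\le3T+R_T$. Lemma 8 and Jensen's inequality give
$$R_T\le16\ell^3\sqrt{w(3T+R_T)}+24\ell^3L+O(1).$$
Solving for $R_T$ and using $w\le L$ proves the theorem. □
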